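\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\lex}{\ge_{\mathrm{lex}}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cl}{cl}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{On the constraint spaces for which finite support duals suffice in semi-infinite linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study semi-infinite linear programs whose constraints are indexed by an arbitrary set. Basu, Martin and Ryan proved that the finite support (Haar) dual and the algebraic Lagrangian dual are equivalent when the constraint space is $\R^\N$. We show that every program, with no assumption on its index set or data, has one explicit function whose presence in the constraint space forces this equivalence. To obtain it for all objectives at once, one function suffices exactly when the moment cone is $\sigma$-compact, and countably many suffice exactly when that cone is analytic. We then characterize the constraint spaces in which the equivalence holds for all programs. For a Banach or Fr\'echet sequence space containing the unit vectors, the condition is that every element be little-$o$ of a positive element. When this fails, some program in two variables has a duality gap that the algebraic Lagrangian dual closes.
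\end{abstract}

\end{frontmatter}

\section{Introduction}

We first fix notation. Let $I$ be a nonempty set. The space $\R^I$ of real functions on $I$ is ordered pointwise, and $\R^{(I)}$ is its subspace of functions with finite support. For a subspace $\V\subseteq\R^I$, put $\V_+=\{y\in\V:y\ge0\}$. A linear functional on $\V$ is \emph{positive} if it is nonnegative on $\V_+$, and $(\V_+)'$ is the cone of these functionals. No continuity is required of them.

On $\R^d$ we use the Euclidean norm. For $S\subseteq\R^d$, $\cone S$ is the set of finite nonnegative combinations of points of $S$, including $0$. We write $z\lex0$ if $z=0$ or the first nonzero entry of $z$ is positive. Such vectors form a convex cone. Finally, $\N=\{1,2,\dots\}$.

\paragraph{Semi-infinite linear programs}
Given $a^1,\dots,a^n,b\in\R^I$ and $\phi\in\R^n$, the primal problem is
\begin{equation}\label{P}
\inf\Big\{\phi^\top x:\ \sum_{k=1}^n a^k(i)x_k\ge b(i)\text{ for all }i\in I\Big\}.\tag{SILP}
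\end{equation}
A \emph{constraint space} for it is a subspace $\V\subseteq\R^I$ containing
\[
U=\spn(a^1,\dots,a^n,b).
\]
Each constraint space gives an \emph{algebraic Lagrangian dual}
\begin{equation}\label{D}
\sup\{\psi(b):\ \psi(a^k)=\phi_k\text{ for all }k,\ \psi\in(\V_+)'\}.\tag{DSILP($\V$)}
\end{equation}
Allowing only finite nonnegative combinations of evaluations gives the \emph{finite support dual}
\begin{equation}\label{F}
\sup\Big\{\sum_i b(i)v(i):\ \sum_i a^k(i)v(i)=\phi_k\text{ for all }k,\ v\in\R^{(I)}_+\Big\}.\tag{FDSILP}
\end{equation}
Writing $v(\cdot)$ for optimal values, with $\sup\emptyset=-\infty$, we have
\[
v\eqref{F}\le v\eqref{D}\le v\eqref{P}.
\]

Call two duals \emph{equivalent} if their objectives take the same set of values on their feasible regions. Equivalent duals agree in feasibility, optimal value and solvability. To express this geometrically, regard $f=(f_1,\dots,f_d)\in\V^d$ as a map $I\to\R^d$, write $\psi(f)=(\psi(f_1),\dots,\psi(f_d))$, and set
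\[
K(f)=\cone f(I),\qquad K_\V(f)=\{\psi(f):\psi\in(\V_+)'\}.
\]
These are convex cones, and $K(f)\subseteq K_\V(f)$. Throughout, $r=(a^1,\dots,a^n,b)$, and $K(r)$ is the \emph{moment cone} of the program. The two duals are equivalent exactly when $K(r)$ and $K_\V(r)$ have the same intersection with the line $L_\phi=\{\phi\}\times\R$.

Basu, Martin and Ryan \cite{BMR14} proved equivalence for $I=\N$ and $\V=\R^\N$, answering a question of Anderson and Nash \cite{AN}. Their main theorem is the resulting statement
\begin{equation}\label{eq:bmr}
v\eqref{P}=v\eqref{D}\iff v\eqref{P}=v\eqref{F}.
\end{equation}
In later work they caution that equivalence need not persist for other index sets \cite[Section 2]{BMR17}. They also show that the smallest constraint space behaves in the opposite way: over $U$, a feasible and bounded program never has a duality gap \cite[Theorem 4.1]{BMR17}.

\begin{question}\label{q1}
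For an arbitrary index set, can $U$ always be enlarged so that the two duals become equivalent? If so, how many dimensions must be added?
\end{question}

Our main result, Theorem~\ref{thm:main}, shows that \emph{one} dimension is always enough, and that the duals remain equivalent in every larger space, including $\R^I$. The added function depends on $\phi$. Theorem~\ref{thm:uniform} determines when finitely or countably many functions can serve all $\phi$ simultaneously.

The closest precedents come from the moment problem. Curto and Fialkow \cite{CF} showed that a functional on polynomials of bounded degree is represented by a measure on a closed set if and only if it has a positive extension to a suitable higher degree. See \cite{BF,CGIK} for more general function spaces. The mechanism there is domination at infinity. Our index set has no topology and our data have no regularity, so we construct the added function from a lexicographic separation instead.

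One can also fix the space and vary the program. Say that $\V$ has the \emph{finite support property} (FSP) if $K_\V(f)=K(f)$ for every finite tuple $f$ in $\V$. This holds if and only if \eqref{eq:bmr} is true for all programs with data in $\V$. One direction is clear. For the other, suppose that $\psi$ is positive and $\psi(f)\notin K(f)$, and consider
\begin{equation}\label{eq:hom}
\inf\{\psi(f)^\top x:\ f(i)^\top x\ge0\text{ for all }i\in I\}.
\end{equation}
The primal solution $0$ and the dual solution $\psi$ both have value $0$, while the finite support dual is infeasible. By \cite{BMR14}, $\R^\N$ has the FSP, and the spaces $c$ and $\ell_\infty$ of convergent and bounded sequences do not.

\begin{question}\label{q2}
Which subspaces of $\R^I$ have the finite support property?
\end{question}

The papers \cite{BMR17,Zhang} study strong duality and pricing as the constraint space varies, and \cite{MRS} connects singular functionals with core points of the positive cone. A sufficient condition for the FSP follows from Choquet's theorem on adapted spaces \cite{Choquet} and Richter's theorem \cite{Richter}; both are presented in \cite[Chapter 1]{Schm}. We know of no earlier characterization.

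Section~\ref{s:gaps} gives a criterion valid for every subspace (Theorem~\ref{thm:criterion}). It also proves a converse of Choquet's theorem (Theorem~\ref{thm:growth}), which reduces Question~\ref{q2} to a growth condition for all Fr\'echet sequence spaces containing $\R^{(\N)}$. Even when the FSP fails, the Lagrangian dual over a Fr\'echet space spanned by its positive cone is equivalent to a finite support dual, formed after rescaling the constraints and adjoining their limits (Theorem~\ref{thm:closure}).

\section{Main result}

A \emph{weight} for $f:I\to\R^d$ is a function $u\in\R^I$ with $u(i)\ge\|f(i)\|$ for all $i$. It determines a compact set and a convex cone:
\[
T_u(f)=\cl\big(\{0\}\cup\{f(i)/u(i):u(i)>0\}\big),\qquad K_u(f)=\cone T_u(f).
\]

\begin{lemma}\label{lem:weight}
Let $u$ be a weight for $f\in\V^d$. If $\V$ contains a function $w\ge u$, then $K_\V(f)\subseteq K_u(f)$.
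\end{lemma}

\begin{proof}
The convex hull $D$ of $T_u(f)$ is compact and contains $0$. Thus $\sigma(\xi)=\max_{z\in D}\xi^\top z$ is finite and nonnegative. Since $f$ vanishes wherever $u$ does, $\xi^\top f\le\sigma(\xi)u\le\sigma(\xi)w$ on all of $I$. A positive functional $\psi$ therefore satisfies $\xi^\top\psi(f)\le\sigma(\xi)\psi(w)$ for every $\xi\in\R^d$. By separation, $\psi(f)$ belongs to the compact convex set $\psi(w)D\subseteq K_u(f)$.
\end{proof}

The next lemma is a form of the known lexicographic separation theorem \cite{MLS}. Related ideas were applied to infinite linear systems in \cite{Blair,JK}. We include the short proof.

\begin{lemma}\label{lem:lex}
Let $K\subseteq\R^d$ be a convex cone containing $0$, and let $C$ be a nonempty convex set disjoint from $K$. There are unit vectors $\xi_1,\dots,\xi_k$ such that the convex cone
\begin{equation}\label{eq:H}
H=\{z:(\xi_1^\top z,\dots,\xi_k^\top z)\lex0\}
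\end{equation}
contains $K$ and is disjoint from $C$.
\end{lemma}

\begin{proof}
Use induction on the dimension of a subspace $E$ containing $K\cup C$. This dimension is at least one. Separation in $E$ gives a unit vector $\xi_1\in E$ with $\sup_{z\in C}\xi_1^\top z\le\inf_{z\in K}\xi_1^\top z$. The infimum is $0$, because $K$ is a cone. If $C$ misses $E_1=E\cap\xi_1^\perp$, as it must when $\dim E=1$, take $k=1$. Otherwise obtain $\xi_2,\dots,\xi_k$ by applying the induction hypothesis to $K\cap E_1$ and $C\cap E_1$.
\end{proof}

The cone $H$ is usually not closed. Nevertheless, we can rescale $f$ so that all its limit points stay in $H$.

\begin{lemma}\label{lem:g}
Let $f:I\to\R^d$, and let $C$ be a nonempty convex set disjoint from $K(f)$. There is a weight $g$ for $f$ such that $K_g(f)\cap C=\emptyset$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:lex} to $K(f)$ and $C$. If $\xi_j^\top f(i)=0$ for all $j$, put $g(i)=\|f(i)\|$. Otherwise let $j=j(i)$ be the first index with $\xi_j^\top f(i)\ne0$, and put
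\begin{equation}\label{eq:g}
g(i)=\frac{\|f(i)\|^2}{\xi_{j}^\top f(i)}.
\end{equation}
The denominator lies in $(0,\|f(i)\|]$, so $g$ is a weight.

Let $T_0$ be the closed unit ball of $\{\xi_1,\dots,\xi_k\}^\perp$. For $1\le j\le k$, let
\[
T_j=\{(\xi_j^\top s)s:\ \|s\|=1,\ \xi_l^\top s=0\text{ for }l<j,\ \xi_j^\top s\ge0\}.
\]
All these sets are compact. They also lie in $H$. This is clear for $T_0$. A nonzero point $z=(\xi_j^\top s)s$ of $T_j$ has $\xi_l^\top z=0$ for $l<j$ and $\xi_j^\top z=(\xi_j^\top s)^2>0$.

Suppose $g(i)>0$. In the first case of the definition, $f(i)/g(i)\in T_0$. In the second, taking $s=f(i)/\|f(i)\|$ shows that $f(i)/g(i)\in T_{j(i)}$. Hence $T_g(f)\subseteq T_0\cup\dots\cup T_k\subseteq H$, and so $K_g(f)\subseteq H$.
\end{proof}

These lemmas answer Question~\ref{q1}.

\begin{theorem}\label{thm:main}
For every set $I$ and every instance of \eqref{P}, there is $g\in\R^I_+$ such that \eqref{D} and \eqref{F} are equivalent for every constraint space $\V$ containing a function $w\ge g$. In particular, they are equivalent whenever
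\[
\spn(a^1,\dots,a^n,b,g)\subseteq\V\subseteq\R^I.
\]
\end{theorem}

\begin{proof}
The set $L_\phi\cap K(r)$ is convex, so its complement in $L_\phi$ is the union of at most two nonempty convex sets $C$. For each of them, Lemma~\ref{lem:g} gives a weight $g_C$ with $K_{g_C}(r)\cap C=\emptyset$. Let $g$ be the sum of these weights, or $0$ if there are none. If $\V$ contains $w\ge g$, then $K_\V(r)\subseteq K_{g_C}(r)$ for each $C$, by Lemma~\ref{lem:weight}. Therefore $K_\V(r)\cap L_\phi=K(r)\cap L_\phi$.
\end{proof}

\begin{remark}
The added dimension cannot be omitted for any feasible and bounded program with $v\eqref{F}<v\eqref{P}$, since there is no gap over $U$ \cite[Theorem 4.1]{BMR17}. For instance, \cite{BMR14} considers minimizing $x_1$ subject to $x_1+x_2/i^2\ge2/i$ for $i\in\N$. Taking $\xi_1=(0,1,0)$ and $\xi_2=(-1,0,0)$ in \eqref{eq:g} gives $g(i)\le6i^2$. Adjoining the sequence $(i^2)$ to $U$ thus lowers the dual value from $0$ to $-\infty$.
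\end{remark}

\begin{remark}
The proof in \cite{BMR14} shows that every positive functional on $\R^\N$ has finite support. This statement fails on $\R^I$ if $I$ carries a nonprincipal countably complete ultrafilter, as the limit along that ultrafilter shows. For all other $I$ it is classical; see Mackey \cite{Mackey}. The special case $\V=\R^I$ of Theorem~\ref{thm:main} could also be deduced from that result, after deleting repeated constraints. That argument does not reach smaller constraint spaces. Our $g(i)$ is a semialgebraic function of $r(i)$. It follows, for example, that the semialgebraic functions on a semialgebraic set have the FSP, as do the measurable functions on any measurable space.
\end{remark}

We now ask for one constraint space that serves every objective $\phi$, which means $K_\V(r)=K(r)$. Let $\delta(r)$ be the least cardinal $\dim(\V/U)$ among such spaces.

Recall that a subset of $\R^d$ is \emph{analytic} if it is a continuous image of a Polish space. Every nonempty analytic set is a continuous image of $\N^\N$ \cite[Section 14]{Kechris}. We also need the following result.

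\begin{theorem}[Richter \cite{Richter}; see {\cite[Theorem 1.24]{Schm}}]\label{thm:richter}
If $\mu$ is a positive measure on a measurable space $\Omega$ and $f:\Omega\to\R^d$ is integrable, then $\int f\,d\mu\in\cone f(\Omega)$.
\end{theorem}

\begin{theorem}\label{thm:uniform}
For every $I$ and $r$, we have $\delta(r)\le2^{\aleph_0}$. Moreover:
\begin{enumerate}[(a)]
\item $\delta(r)=0$ if and only if $K(r)$ is closed;
\item $\delta(r)$ is finite if and only if $K(r)$ is $\sigma$-compact, and then $\delta(r)\le1$;
\item $\delta(r)\le\aleph_0$ if and only if $K(r)$ is analytic.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $z\notin K(r)$, adjoin to $U$ the weight given by Lemma~\ref{lem:g} for $C=\{z\}$. Lemma~\ref{lem:weight} then gives $\delta(r)\le2^{\aleph_0}$.

The formula $\psi(\xi^\top r)=\xi^\top z$ defines a positive functional on $U$ exactly when $\xi^\top r\ge0$ implies $\xi^\top z\ge0$. By separation, $K_U(r)=\cl K(r)$. This proves (a).

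Suppose $\V$ has a finite or countably infinite basis. Evaluation on the basis identifies $(\V_+)'$ with a closed subset of some $\R^N$ or of $\R^\N$, on which $\psi\mapsto\psi(r)$ is continuous. Hence $K_\V(r)$ is $\sigma$-compact or analytic, respectively. This proves necessity in (b) and (c).

For sufficiency, assume $K(r)\ne\{0\}$ and let $S$ be the set of unit vectors in $K(r)$. All the functions on $I$ defined below are set to $0$ where $r(i)=0$.

If $K(r)$ is $\sigma$-compact, write $S=\bigcup_m S_m$ with each $S_m$ compact. Put $g(i)=m\|r(i)\|$, where $m$ is least with $r(i)/\|r(i)\|\in S_m$. The set $\{0\}\cup\bigcup_m m^{-1}S_m$ is closed, so it contains $T_g(r)$. It also lies in $K(r)$. By Lemma~\ref{lem:weight}, $K_{U+\R g}(r)=K(r)$, which proves (b).

If $K(r)$ is analytic, so is $S$. Take a continuous surjection $\pi:\N^\N\to S$, and for each $i$ with $r(i)\ne0$ choose $\tau_i$ with $\pi(\tau_i)=r(i)/\|r(i)\|$. For a finite sequence $s$ of natural numbers, let $[s]\subseteq\N^\N$ be the set of its extensions. Define
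\[
w_s(i)=\|r(i)\|\,\one_{[s]}(\tau_i),\qquad g_m(i)=\|r(i)\|\,\tau_i(m).
\]
Let $\V$ be spanned by $U$ and these countably many functions, and fix $\psi\in(\V_+)'$.

\begin{claim}
There is a finite positive Borel measure $\mu$ on $\N^\N$ with $\mu([s])=\psi(w_s)$ for all $s$.
\end{claim}
\begin{proof}
Let $s$ have length $m-1$, and let $sj$ denote $s$ followed by $j$. For every $J\in\N$,
\[
0\le w_s-\sum_{j\le J}w_{sj}\le g_m/J.
\]
Applying $\psi$ and letting $J\to\infty$ gives $\psi(w_s)=\sum_j\psi(w_{sj})$. The numbers $\psi(w_s)$ therefore define consistent finite measures on the sets $\N^m$. Kolmogorov's extension theorem supplies $\mu$.
\end{proof}

\begin{claim}
$\psi(r)=\int\pi\,d\mu$.
\end{claim}
\begin{proof}
Fix a unit vector $\xi$. The function $F=1+\xi^\top\pi$ is continuous and nonnegative. Put $c_s=\inf_{[s]}F$. For any finite set $\Sigma$ of sequences of length $m$,
\[
w_\emptyset+\xi^\top r\ge\sum_{s\in\Sigma}c_sw_s,
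\]
because the left side equals $\|r(i)\|F(\tau_i)$ wherever $r(i)\ne0$. Apply $\psi$ and take the supremum over $\Sigma$ to get
\[
\mu(\N^\N)+\xi^\top\psi(r)\ge\sum_{s\in\N^m}c_s\,\mu([s]).
\]
By continuity of $F$ and monotone convergence, the right side tends to $\int F\,d\mu$. Thus $\xi^\top\psi(r)\ge\xi^\top\int\pi\,d\mu$. The same holds for $-\xi$, and the claim follows.
\end{proof}

Theorem~\ref{thm:richter} now gives $\psi(r)\in\cone S=K(r)$. This proves (c).
\end{proof}

All the cases occur with two variables. Let $I\subseteq[0,1]$ and $r(t)=(1,t,t^2)$. A probability measure of variance zero is a point mass, so $(1,t,t^2)\in K(r)$ if and only if $t\in I$. Together with Carath\'eodory's theorem, this shows that $K(r)$ is closed, $\sigma$-compact or analytic exactly when $I$ is. Thus $\delta(r)$ is $0$ for $[0,1]$, is $1$ for $(0,1]$, is $\aleph_0$ for $[0,1]\setminus\mathbb Q$, and is uncountable for non-analytic $I$.

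\section{Duality gaps in proper subspaces of $\R^I$}\label{s:gaps}

A prescribed constraint space need not contain any function above the $g$ of Theorem~\ref{thm:main}. We now determine what happens in such spaces.

Call $\V\subseteq\R^I$ a \emph{Fr\'echet space} if it carries a complete metrizable locally convex topology in which every evaluation $y\mapsto y(i)$ is continuous. We then fix seminorms $p_1\le p_2\le\cdots$ defining the topology. The dual \eqref{D} remains the algebraic one.

The following lemma is a Farkas-type statement in the spirit of Duffin \cite{Duffin}. Its last step borrows the summation argument familiar from proofs that positive functionals are continuous.

\begin{lemma}\label{lem:farkas}
Let $E$ be a subspace of $\V$ and let $y\in\V$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\psi(y)\ge0$ for every $\psi\in(\V_+)'$ that vanishes on $E$.
\item For every seminorm $p$ on $\V$, there is $u\in\V_+$ with $p(u)\le1$ and $y+u\in\V_++E$.
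\end{enumerate}
If $\V$ is a Fr\'echet space, they are also equivalent to:
\begin{enumerate}
\item[(iii)] There is $u\in\V_+$ with $y+\epsilon u\in\V_++E$ for every $\epsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be positive and vanish on $E$. Condition (ii), with $p=|\psi|/\epsilon$, gives $\psi(y)\ge-\epsilon$. Condition (iii) gives $\psi(y)\ge-\epsilon\psi(u)$. So each implies (i).

Assume (i), and let $W=\V_+-\V_++E$. If a linear functional vanishes on $W$, then (i) applies to it and to its negative. Hence $y\in W$. Given $p$, define
\[
q(w)=\inf\{p(u):u\in\V_+,\ u-w\in\V_++E\},\qquad w\in W.
\]
This function is finite, nonnegative and sublinear, and it vanishes on $-(\V_++E)$. The Hahn--Banach theorem gives a linear $\psi\le q$ on $W$ with $\psi(-y)=q(-y)$. Then $\psi\ge0$ on $\V_++E$, so any linear extension of $\psi$ to $\V$ is positive and vanishes on $E$. By (i), $q(-y)=0$, which gives (ii).

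Finally, let $\V$ be Fr\'echet and assume (ii). Choose $u_m\in\V_+$ with $m2^mp_m(u_m)\le1$ and $y+u_m\in\V_++E$. The series $u=\sum_m mu_m$ converges in $\V$, hence pointwise. For $m\ge1/\epsilon$ we have $\epsilon u\ge u_m$, and (iii) follows.
\end{proof}

\begin{theorem}\label{thm:criterion}
A subspace $\V\subseteq\R^I$ has the FSP if and only if the following holds. For every $k$, every $f\in\V^k$ with $f(i)\lex0$ for all $i$, and every seminorm $p$ on $\V$, there is $u\in\V_+$ with $p(u)\le1$ for which
\begin{equation}\label{eq:crit}
t_1f_1+\dots+t_{k-1}f_{k-1}+f_k+u\ge0
\end{equation}
has a solution $t\in\R^{k-1}$.

A Fr\'echet space $\V$ has the FSP if and only if, for every such $f$, there is a single $u\in\V_+$ for which \eqref{eq:crit} is solvable with $\epsilon u$ in place of $u$, for every $\epsilon>0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:farkas}, each condition says that, for all such $f$ and all positive $\psi$,
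\begin{equation}\label{eq:lexpos}
\psi(f_1)=\dots=\psi(f_{k-1})=0\quad\Longrightarrow\quad\psi(f_k)\ge0.
\end{equation}
If $\V$ has the FSP, then $\psi(f)\in K(f)$. Hence $\psi(f)\lex0$, which gives \eqref{eq:lexpos}.

Conversely, suppose $\psi(y)\notin K(y)$ for some $y\in\V^d$ and some positive $\psi$. Apply Lemma~\ref{lem:lex} to $K(y)$ and $\{\psi(y)\}$, and put $f_j=\xi_j^\top y$. Then $f(i)\lex0$ for all $i$, while the first nonzero entry of $\psi(f)$ is negative. Truncating $f$ at that entry violates \eqref{eq:lexpos}.
\end{proof}

The same tools describe the Lagrangian dual whether or not the FSP holds. For a weight $u$ for $r$, consider
\begin{equation}\label{Pu}
\inf\{\phi^\top x:\ \alpha^\top x\ge\beta\text{ for all }(\alpha,\beta)\in T_u(r)\}.\tag{SILP$_u$}
\end{equation}
This program has the same feasible set as \eqref{P}. Normalizing constraints and adjoining their limits goes back to Charnes, Cooper and Kortanek \cite{CCK}. The next theorem shows that this operation accounts for everything gained by passing to the Lagrangian dual.

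\begin{theorem}\label{thm:closure}
Let $\V$ be a Fr\'echet space with $\V=\V_+-\V_+$. For every instance of \eqref{P} with data in $\V$, there is a weight $u\in\V$ for $r$ such that \eqref{D} is equivalent to the finite support dual of \eqref{Pu}. In particular,
\[
v\eqref{D}=\min_u\ \sup\{\beta:(\phi,\beta)\in K_u(r)\},
\]
where $u$ ranges over the weights for $r$ that belong to $\V$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:weight}, $K_\V(r)\subseteq K_u(r)$ for every weight $u\in\V$. It suffices to find one for which the two cones agree on $L_\phi$. Write each component of $r$ as a difference of elements of $\V_+$. The sum $u_0$ of all these elements is a weight.

The set $L_\phi\setminus K_\V(r)$ is the union of at most two nonempty convex sets $C$. For each $C$, apply Lemma~\ref{lem:lex} to $K_\V(r)$ and $C$, and put $f_j=\xi_j^\top r$. Since $K_\V(r)\subseteq H$, a positive functional vanishing on $f_1,\dots,f_{j-1}$ is nonnegative on $f_j$. Lemma~\ref{lem:farkas} gives $u_{C,j}\in\V_+$ with
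\[
f_j+\epsilon u_{C,j}\in\V_++\spn(f_1,\dots,f_{j-1})\quad\text{for all }\epsilon>0.
\]
Let $u=u_0+\sum_{C,j}u_{C,j}$. Fix $C$, $j$ and $\epsilon$. Dividing by $u(i)$ and passing to limits, we find numbers $t_l$ such that
\[
\sum_{l<j}t_l\,\xi_l^\top z+\xi_j^\top z+\epsilon\ge0\quad\text{for all }z\in T_u(r).
\]
As $\epsilon$ is arbitrary, every $z\in T_u(r)$ orthogonal to $\xi_1,\dots,\xi_{j-1}$ has $\xi_j^\top z\ge0$. Thus $T_u(r)\subseteq H$, and $K_u(r)$ misses $C$.
\end{proof}

For the usual spaces of sequences or continuous functions, the criterion of Theorem~\ref{thm:criterion} simplifies considerably. Let $I$ be a locally compact Hausdorff space, such as $\N$. For continuous $y$ and $u$, write $y=o(u)$ if $u>0$ everywhere and $\{|y|\ge\epsilon u\}$ is compact for each $\epsilon>0$.

In the next theorem, (e) is a form of Choquet's adaptedness condition. The implication (e)$\Rightarrow$(d) is his, and our proof of (c)$\Rightarrow$(d) follows his argument. The new point is that these conditions are necessary for the FSP.

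\begin{theorem}\label{thm:growth}
Let $I$ be locally compact Hausdorff. Let $\V$ be any space of continuous functions on $I$ that contains strictly positive functions $h,h'$ with $h=o(h')$. The following are equivalent.
\begin{enumerate}[(a)]
\item $\V$ has the FSP.
\item Statement \eqref{eq:bmr} holds for all programs in two variables with data in $\V$.
\item The only $\psi\in(\V_+)'$ with $\psi(h)=0$ is $\psi=0$.
\item Every $\psi\in(\V_+)'$ is integration against a positive Radon measure on $I$.
\end{enumerate}
If $\V$ is a Fr\'echet space, they are also equivalent to:
\begin{enumerate}
\item[(e)] For every $y\in\V$ there is $u\in\V$ with $y=o(u)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and (d) implies (a) by Theorem~\ref{thm:richter}.

(b)$\Rightarrow$(c). Suppose $\psi$ is positive, $\psi(h)=0$ and $\psi(y)=1$. Since $h>0$, the point $(1,0)$ is not in $K(y,h)$. Program \eqref{eq:hom} with $f=(y,h)$ violates (b).

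(c)$\Rightarrow$(d). By (c), a linear functional vanishing on $\V_+$ is zero. Hence $\V=\V_+-\V_+$. Let $\psi\in(\V_+)'$, and let $C_c(I)$ be the space of continuous functions with compact support. Since $h>0$, each element of $\V+C_c(I)$ is bounded above by an element of $\V$. A positive functional on a subspace with this majorizing property has a positive extension, by the M.~Riesz extension theorem \cite[Chapter 1]{Schm}. Extend $\psi$ accordingly. By the Riesz representation theorem, it is given on $C_c(I)$ by a positive Radon measure $\mu$.

The functions $\chi_m=\min\{1,\max\{0,mh/h'-1\}\}$ belong to $C_c(I)$ and increase to $1$. For $y\in\V_+$ we have $\int\chi_my\,d\mu=\psi(\chi_my)\le\psi(y)$. By monotone convergence, all elements of $\V$ are integrable, and $\psi_0(y)=\psi(y)-\int y\,d\mu$ is positive on $\V$. Since $(1-\chi_m)h\le2h'/m$,
\[
0\le\psi_0(h)\le\psi((1-\chi_m)h)\le2\psi(h')/m.
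\]
Thus $\psi_0(h)=0$, and (c) gives $\psi_0=0$.

(e)$\Rightarrow$(c). Let $y=o(u)$ and $\epsilon>0$. The ratio $|y|/h$ is bounded on the compact set $\{|y|\ge\epsilon u\}$, so $|y|\le\epsilon u+th$ for some $t$. If $\psi$ is positive and $\psi(h)=0$, then $|\psi(y)|\le\epsilon\psi(u)$. Hence $\psi(y)=0$.

(c)$\Rightarrow$(e), for Fr\'echet $\V$. Apply Lemma~\ref{lem:farkas} with $E=\R h$ to both $y$ and $-y$, and let $w$ be the sum of the two functions given by (iii). For each $\epsilon>0$ there is $t_\epsilon>0$ with $|y|\le\epsilon w+t_\epsilon h$. Put $u=w+h'$. Then $|y|/u\le\epsilon+t_\epsilon h/h'$, so the closed set $\{|y|\ge2\epsilon u\}$ lies in the compact set $\{h\ge(\epsilon/t_\epsilon)h'\}$.
\end{proof}

We specialize to the countable setting of \cite{BMR14}. A Fr\'echet sequence space $\V$ is \emph{solid} if its seminorms can be chosen so that $w\in\V$ and $|y|\le|w|$ imply $y\in\V$ and $p_m(y)\le p_m(w)$ for all $m$.

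\begin{corollary}\label{cor:seq}
Let $\V$ be a Fr\'echet space with $\R^{(\N)}\subseteq\V\subseteq\R^\N$.
\begin{enumerate}[(a)]
\item $\V$ has the FSP if and only if, for every $y\in\V$, there is a strictly positive $u\in\V$ with $y(i)/u(i)\to0$.
\item If the FSP fails, some program in two variables with data in $\V$ has
\[
v\eqref{P}=v\eqref{D}=0,\qquad v\eqref{F}=-1,
\]
and all three values are attained.
\item If $\V$ is solid, it has the FSP if and only if it is separable.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $e^m$ be the $m$th unit vector, and choose $\eta_m>0$ with $m\eta_mp_m(e^m)\le2^{-m}$. The sums $h=\sum_m\eta_me^m$ and $h'=\sum_m m\eta_me^m$ lie in $\V$, and $h=o(h')$. Theorem~\ref{thm:growth} gives (a).

If the FSP fails, that theorem gives a positive $\psi$ and $y\in\V$ with $\psi(h)=0$ and $\psi(y)=1$. From $0\le e^1\le h/\eta_1$ we get $\psi(e^1)=0$, so we may assume $y(1)=1$. Take
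\[
a^1=y,\qquad a^2=h-\eta_1e^1,\qquad b=-e^1,\qquad \phi=(1,0).
\]
Both $x=0$ and $\psi$ are feasible with value $0$. Since $a^2(1)=0$ and $a^2(i)>0$ for $i>1$, the only feasible point of \eqref{F} is $e^1$, with value $-1$. This proves (b).

For (c), let $y_{>N}$ be $y$ with its first $N$ entries replaced by zeros. We show that the FSP and separability are each equivalent to
\begin{equation}\label{eq:tails}
y_{>N}\to0\text{ in }\V\quad\text{for every }y\in\V.
\end{equation}
If $y=o(u)$, then $p_m(y_{>N})\le p_m(u)\sup_{i>N}|y(i)|/u(i)\to0$. Conversely, given \eqref{eq:tails}, choose $N_m$ with $p_m(y_{>N_m})\le2^{-m}$. Then $u=h+\sum_m|y_{>N_m}|$ lies in $\V$ and $y=o(u)$. By (a), the FSP is equivalent to \eqref{eq:tails}.

Condition \eqref{eq:tails} makes $\R^{(\N)}$ dense, so it implies separability. If it fails for $y$, the truncations $y-y_{>N}$ are not Cauchy, as their only possible limit is $y$. There are then $m$, $\epsilon>0$ and disjoint finite sets $B_1,B_2,\dots$ with $p_m(y\one_{B_j})\ge\epsilon$. As $B$ ranges over unions of these sets, the sequences $y\one_B$ form an uncountable subset of $\V$ with mutual $p_m$-distances at least $\epsilon$. Hence $\V$ is not separable.
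\end{proof}

The corollary recovers the FSP for $\R^\N$, $c_0$ and $\ell_p$ with $1\le p<\infty$, and its failure for $c$ and $\ell_\infty$. It also shows that failure can occur inside $c_0$, where the limit functional used in \cite{BMR14} vanishes. The growth condition fails at $y(i)=i^{-1/p}$ in weak $\ell_p$ with $1<p<\infty$, and at $y(i)=(-1)^i/i$ in the space of convergent series.

\begin{remark}\label{rem:variables}
Without the hypothesis on $h$ and $h'$, no fixed number of variables suffices to test the FSP, even for finite-dimensional spaces of polynomials. See \ref{ap:variables}.
\end{remark}

Local convexity cannot be dropped from Corollary~\ref{cor:seq}(a), as our last example shows.

\begin{example}
For $B\subseteq\N$ put $d(B)=\sup_N|B\cap\{1,\dots,N\}|/N$, and let
\[
\V=\{y\in\R^\N:\ d(\{|y|>t\})\to0\text{ as }t\to\infty\}.
\]
This is an algebra containing $\ell_\infty$. The set function $d$ is monotone and countably subadditive, and $d(\{i\})>0$. As for convergence in measure, the distance $\inf\{t>0:d(\{|y-y'|>t\})\le t\}$ therefore makes $\V$ a complete metrizable topological vector space with continuous evaluations. Cofinite sets have $d=1$, so no element of $\V$ tends to infinity. The growth condition thus fails at $y=\one$.

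Nevertheless, $\V$ has the FSP. We verify Theorem~\ref{thm:growth}(c) with $h(i)=1/i$ and $h'=\one$. Let $\psi$ be positive with $\psi(h)=0$. Then $\psi$ vanishes on $\R^{(\N)}$. For each $j\in\N$, split $\{i:i>2^j\}$ into residue classes modulo $2^j$. Each class has $d\le2^{-j}$, and some class $B_j$ has $\psi(\one_{B_j})\ge2^{-j}\psi(\one)$.

The sum $y=\sum_j2^j\one_{B_j}$ is finite at each index, and
\[
d(\{y>2^{J+1}\})\le\sum_{j>J}d(B_j)\le2^{-J}.
\]
Hence $y\in\V$. Since $\psi(y)\ge J\psi(\one)$ for all $J$, we get $\psi(\one)=0$. Finally, every $w\in\V$ satisfies $|w|\le\epsilon w^2+\epsilon^{-1}\one$. So $|\psi(w)|\le\epsilon\psi(w^2)$ for all $\epsilon>0$, and $\psi=0$.\hfill$\triangleleft$
\end{example}

\begin{thebibliography}{99}

\bibitem{AN} E.J. Anderson, P. Nash, \emph{Linear Programming in Infinite-Dimensional Spaces}, Wiley, 1987.

\bibitem{BMR14} A. Basu, K. Martin, C.T. Ryan, On the sufficiency of finite support duals in semi-infinite linear programming, Oper. Res. Lett. 42 (2014); arXiv:1304.3832.

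\bibitem{BMR17} A. Basu, K. Martin, C.T. Ryan, Strong duality and sensitivity analysis in semi-infinite linear programming, Math. Program. 161 (2017); numbering as in arXiv:1510.07531.

\bibitem{Blair} C.E. Blair, A note on infinite systems of linear inequalities in $\R^n$, J. Math. Anal. Appl. 48 (1974).

\bibitem{BF} G. Blekherman, L. Fialkow, The core variety and representing measures in the truncated moment problem, J. Operator Theory 84 (2020); arXiv:1804.04276.

\bibitem{CCK} A. Charnes, W.W. Cooper, K.O. Kortanek, On representations of semi-infinite programs which have no duality gaps, Management Sci. 12 (1965).

\bibitem{Choquet} G. Choquet, \emph{Lectures on Analysis}, Vol. II, Benjamin, 1969.

\bibitem{CF} R.E. Curto, L.A. Fialkow, An analogue of the Riesz--Haviland theorem for the truncated moment problem, J. Funct. Anal. 255 (2008).

\bibitem{CGIK} R.E. Curto, M. Ghasemi, M. Infusino, S. Kuhlmann, The truncated moment problem for unital commutative $\R$-algebras, J. Operator Theory 90 (2023); arXiv:2009.05115.

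\bibitem{Duffin} R.J. Duffin, Infinite programs, in: \emph{Linear Inequalities and Related Systems}, Princeton University Press, 1956.

\bibitem{JK} R.G. Jeroslow, K.O. Kortanek, On semi-infinite systems of linear inequalities, Israel J. Math. 10 (1971).

\bibitem{Kechris} A.S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Mackey} G.W. Mackey, Equivalence of a problem in measure theory to a problem in the theory of vector lattices, Bull. Amer. Math. Soc. 50 (1944).

\bibitem{MRS} K. Martin, C.T. Ryan, M. Stern, The Slater conundrum: duality and pricing in infinite-dimensional optimization, SIAM J. Optim. 26 (2016).

\bibitem{MLS} J.-E. Mart\'inez-Legaz, I. Singer, Lexicographical separation in $\R^n$, Linear Algebra Appl. 90 (1987).

\bibitem{Richter} H. Richter, Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten, Bl. Dtsch. Ges. Versicherungsmath. 3 (1957).

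\bibitem{Schm} K. Schm\"udgen, \emph{The Moment Problem}, Springer, 2017.

\bibitem{Zhang} Q. Zhang, Strong duality and dual pricing properties in semi-infinite linear programming: a non-Fourier--Motzkin elimination approach, J. Optim. Theory Appl. 175 (2017).

\end{thebibliography}

\appendix

\section{Details on Remark~\ref{rem:variables}}\label{ap:variables}

Fix $k\ge2$ and let $I=[-1,1]^k\setminus\{0\}$. With the convention $s_0=0$, put $f_j(s)=s_j^2-s_{j-1}$ for $1\le j\le k$. Let $\V=\spn(\one,f_1,\dots,f_k)$, a space of dimension $k+1$. We show that $\V$ fails the FSP, although the two duals are equivalent for all programs with fewer than $k$ variables.

Evaluation at the origin is a positive functional $\psi_0$ on $\V$, by continuity. It has $\psi_0(\one)=1$ and $\psi_0(f)=0$. If $s_l$ is the first nonzero coordinate of $s\in I$, then the first nonzero entry of $f(s)$ is $s_l^2>0$. No convex combination of the vectors $f(s)$ is therefore zero, and the FSP fails.

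Apply Lemma~\ref{lem:weight} to $(\one,f)$ with a constant weight. It shows that every positive functional on $\V$ is a finite nonnegative combination of $\psi_0$ and evaluations on $I$. A program with fewer than $k$ variables has $U\ne\V$. It thus suffices to represent $\psi_0$ with finite support on any proper subspace $U$.

Choose a nonzero linear functional $\theta$ on $\V$ that vanishes on $U$, with its sign chosen so that $z=\theta(f)\lex0$. If $z=0$, then $\psi_0$ is a multiple of $\theta$ and vanishes on $U$. Otherwise let $z_l>0$ be the first nonzero entry of $z$. For small $\epsilon>0$, put $\eta=\epsilon/(1+\epsilon\theta(\one))$ and define
\[
s_j=0\quad(j<l),\qquad s_j=\sqrt{\eta z_j+s_{j-1}}\quad(j\ge l).
\]
By induction on $j\ge l$, the number $s_j$ is well defined for small $\epsilon$ and is asymptotic to a positive multiple of $\eta^{1/2^{j-l+1}}$. Hence, for small $\epsilon$, we have $s\in I$ and $f(s)=\eta z$. Comparing values on $\one,f_1,\dots,f_k$ shows that $\psi_0+\epsilon\theta$ is evaluation at $s$ multiplied by $1+\epsilon\theta(\one)>0$. This functional agrees with $\psi_0$ on $U$, as required.

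\end{document}
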